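\documentclass[conference]{IEEEtran}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{pifont}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\pl}{p_{-}}
\newcommand{\ph}{p_{+}}
\newcommand{\xmark}{\ding{55}}

\newtheorem{defn}{Definition}
\newtheorem{clm}{Claim}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{Optimal Throughput-Smoothness Exponents for\\Linear Multicast to Any Number of Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user of an ordered stream stalls while no packet can be delivered to it in order. We consider linear codes, over a large field, that multicast a stored stream to $K$ users with unlimited buffers, over independent erasure channels with instantaneous feedback. For every common throughput $\tau$ up to and including capacity, we determine which probabilities of an $n$-slot stall the users can achieve together, up to factors $e^{o(n)}$ that do not depend on $K$. The answer is a Kraft-type inequality. When packets are combined whole and every channel has erasure probability $q$, the optimum for the worst user is $\min\{q^{(1-\tau)n},K^{\tau/(1-\tau)}q^n\}$. Thus a fixed audience has no trade-off between throughput and the inter-delivery exponent, while an unbounded audience has the linear trade-off $(1-\tau)\log(1/q)$, which is positive even at capacity. Splitting packets into $L$ pieces removes this trade-off if and only if $L\geq 1/(1-\tau)$. Below capacity, the characterization also holds for any fixed feedback delay.
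\end{abstract}

\section{Introduction}
\label{sec:intro}

Many applications, from video playback to shared editing, can use a packet only after they have all the earlier ones. When such a stream is multicast over lossy links, a retransmission that unblocks one user is wasted on the users who already have the packet. One would like to know how smooth the delivery can be at a given throughput, and how much smoothness is lost as the audience grows.

Joshi, Kochman and Wornell \cite{jkw_multicast} formulated this problem and analyzed a family of codes for two users. They left two directions open: more users, and the exponent of the time between deliveries. They studied this exponent for one user in \cite{jkw_block}, and for two users in \cite{jkw_journal}, where the codes combine only the earliest missing packets. It is stated in \cite{jkw_journal} that two or more users cannot all have optimal throughput and the optimal exponent. For a general number of users with success probability $p$, that paper obtains the binary divergence $D(\tau\|p)$ as the exponent at throughput $\tau$, using a code that ignores feedback. This is the best many-user exponent we know of, and it vanishes at the capacity $\tau=p$. Multicast with block-wise feedback is also left open there.

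Other work on coded multicast with feedback studies decoding delay \cite{keller, barros} and mean in-order delay \cite{sundar, fu}. It does not determine how rare a long gap between deliveries can be made.

In this paper we settle both directions of \cite{jkw_multicast} at the level of exponents, for all linear codes and a common throughput. The users may have different channels and different priorities. For equal channels, with $q=1-p$ and packets combined whole, the least probability of an $n$-slot stall that can be guaranteed to each of $K$ users is
\begin{equation}
\min\left\{q^{(1-\tau)n},\; K^{\frac{\tau}{1-\tau}}q^{n}\right\}e^{O(\sqrt{n\log n})}
\label{eqn:headline}
\end{equation}
for every $0<\tau\leq p$, uniformly in $K$. The reason is that a fraction $\tau$ of the slots must carry something never sent before, and these slots are almost useless to a stalled user. We show that \emph{every} other slot can serve all long-stalled users at once, at no cost in throughput.

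In Section~\ref{sec:fixed} we show that, with instantaneous feedback, any fixed set of users can have the multicast capacity together with their exact single-user exponents. In Section~\ref{sec:general} we prove the main result, which covers any number of users, split packets and, below capacity, delayed feedback. Our codes look far ahead in the stream and adapt heavily to the feedback. In Section~\ref{sec:control} we show that heavy adaptation is necessary. For equal channels and exponentially many users, a source that makes only $e^{o(n)}$ bits of decisions per slot has the exponent of \eqref{eqn:headline} with $\tau$ replaced by $\tau/p$.

\section{Preliminaries}
\label{sec:prelim}

\subsection{System Model}

A source holds packets $s_1,s_2,\dots$ and multicasts them to users $U_1,\dots,U_K$. Each packet consists of $L$ symbols over a finite field $\F$. A slot has $L$ positions, and each position carries a linear combination of source symbols. The case $L=1$, where packets are combined whole, is the model of \cite{jkw_multicast}.

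User $U_i$ receives an entire slot with probability $p_i$ and loses it with probability $q_i=1-p_i$, independently across slots and users. The coefficients used in slot $t$ may depend on a random seed and on the erasures up to slot $t-d$, and they are known to the users. Thus $d=1$ is instantaneous feedback. A code for delay $d$ can also be run with feedback once every $d$ slots. We assume $|\F|\geq 2^dK$. Buffers are unlimited, and a packet is delivered as soon as it and all earlier packets can be decoded.

We fix $0<\pl\leq\ph<1$ and assume $\pl\leq p_i\leq\ph$ for all $i$. The target throughput satisfies
\begin{equation}
0<\tau\leq\pl \ \text{ if } d=1, \qquad 0<\tau<\pl \ \text{ if } d>1.
\label{eqn:standing}
\end{equation}
The letter $C$ denotes positive constants that depend only on $\pl,\ph,\tau,L$ and $d$. In particular, they never depend on $K$. We write $\bar q=1-\pl$, and logarithms are natural.

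\subsection{Performance Metrics}

As in \cite{jkw_multicast}, the \emph{required packet} of $U_i$ is the first packet that it has not decoded, and $r_i(t)$ is its index after $t$ slots.

\begin{defn}[Throughput]
A code has throughput $\tau$ if $\liminf_{N\to\infty}\E r_i(N)/N\geq\tau$ for every $i$.
\end{defn}

\begin{defn}[Stall Probability]
User $U_i$ stalls in the window $(t,t+n]$ if $r_i(t+n)=r_i(t)$. Its stall probability is
\begin{equation*}
P_i(n)=\limsup_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\Pr\big(r_i(t+n)=r_i(t)\big).
\end{equation*}
\end{defn}

The smoothness index of \cite{jkw_multicast} is $1-P_i(1)$. If deliveries are stationary with inter-delivery time $\Theta$, then $P_i(n)=\E(\Theta-n)^+/\E\Theta$. So the decay rate of $P_i(n)$ is the steady-state form of the inter-delivery exponent of \cite{jkw_block, jkw_journal}.

Nothing is delivered in an erased slot. Hence
\begin{equation}
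P_i(n)\geq q_i^{\,n-m}P_i(m) \quad\text{for } 0\leq m\leq n.
\label{eqn:extend}
\end{equation}
In particular $P_i(n)\geq q_i^n$. A single user attains this bound with automatic repeat request (ARQ).

\subsection{Structure of Good Codes}

We first identify the slots that can end a stall. Let $W_t$ be the span of all combinations sent in the first $t$ slots, and let
\begin{equation}
\kappa=\min\{1,\,L(1-\tau)\}.
\end{equation}

\begin{defn}[Fresh Slots and Opportunities]
Slot $t$ is fresh if $\dim W_t=\dim W_{t-1}+L$. It is an opportunity for $U_i$ if receiving it would let $U_i$ decode its required packet.
\end{defn}

\begin{clm}[Fresh Slots Do Not Help]
\label{clm:fresh}
In a code with throughput $\tau$, the expected number of non-fresh slots among the first $N$ is at most $\kappa N+o(N)$. Among the opportunities of a user for one required packet, only the first can be fresh.
\end{clm}

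\begin{proof}
If $j$ of the first $N$ slots are not fresh, then $L(r_1(N)-1)\leq\dim W_N\leq LN-j$. Together with $j\leq N$, this gives the first statement.

After one opportunity, the symbols of the required packet lie in the transmitted span. Suppose that a later slot $t$ is fresh and that its combinations span $Z$. If the user knows the space $V\subseteq W_{t-1}$, then $(V+Z)\cap W_{t-1}=V$. So the slot reveals no new symbol of that packet.
\end{proof}

Near capacity, the non-fresh slots are needed to repair the losses of all the users. To use them for stalled users as well, we make the repair traffic invisible to those users.

\begin{defn}[Mask]
Consider a collection of symbols, each sent once without coding. The heard set of a symbol is the set of users that received it. A mask for a set $S$ of users is a uniformly random linear combination of the symbols whose heard sets contain $S$.
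\end{defn}

A user in $S$ can subtract the mask and read whatever was added to it. To the other users the mask is a repair equation, as in Fig.~\ref{fig:mask}. Sorting packets by who overheard them is the standard tool for multiple unicasts on this channel \cite{gatzianas, wang}. Here we apply it to a future part of the common stream.

\begin{figure}[t]
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Time & Sent & $U_1$ & $U_2$ & $U_3$\\
\hline
1 & $s_8$ & $s_8$ & \xmark & $s_8$\\
2 & $s_9$ & $s_9$ & $s_9$ & \xmark\\
3 & $s_1$ & \xmark & $s_1$ & $s_1$\\
4 & $s_1+s_8+s_9$ & $s_1$ & $s_8$ & $s_9$\\
\hline
\end{tabular}
\caption{The mask $s_8+s_9$ lets the source repeat $s_1$ for $U_1$ without wasting the slot for $U_2$ or $U_3$. Entries are decoded packets, and crosses are erasures.\label{fig:mask}}
\end{center}
\vspace{-0.5cm}
\end{figure}

Fix a user $U_k$, and let $\cA$ be the family of all sets of other users. A family $\cD\subseteq\cA$ is \emph{decreasing} if it is closed under taking subsets. Let $X(\cD)$ be the number of symbols with heard set in $\cD$, and let $Y(\cD)$ be the number of masks that $U_k$ obtains for sets in $\cD$.

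\begin{clm}[Decoding from Masks]
\label{clm:mask}
Fix the heard sets and the sets for which $U_k$ obtains masks. If the masks are drawn independently, then the expected number of dimensions of the collection that $U_k$ still lacks is at most
\begin{equation*}
2^K+\max_{\cD\ \mathrm{decreasing}}\big(X(\cD)-Y(\cD)\big).
\end{equation*}
\end{clm}

\begin{proof}
The masks form a linear system in the symbols that $U_k$ missed. For a vector $v$ indexed by these symbols, let $\cD(v)$ consist of all subsets of heard sets of symbols in the support of $v$. A mask for $S$ takes a uniform value on $v$ if $S\in\cD(v)$, and is zero on $v$ otherwise. So $v$ is in the kernel with probability $|\F|^{-Y(\cD(v))}$. At most $|\F|^{X(\cD)}$ vectors have $\cD(v)=\cD$. The expected size of the kernel is therefore at most $\sum_{\cD}|\F|^{X(\cD)-Y(\cD)}$, a sum of at most $2^{2^K}$ terms. Now take logarithms and apply Jensen's inequality.
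\end{proof}

All our codes have the following outer structure.

\begin{defn}[Pipelined Code]
\label{defn:pipe}
Fix an integer $M$. Cut the stream into segments, where segment $b$ has $\lceil\tau bM\rceil$ packets. Some symbols of each segment are called markers, and the rest are its bulk. Epoch $b$ consists of a main part, made of $b$ frames of $M$ slots, and a clean-up.

At the start of epoch $b$, every user knows the earlier segments and the bulk of segment $b$, and the bulk of segment $b+1$ has been sent once uncoded. The main part carries markers of segment $b$, masks formed from the bulk of segment $b+1$, and uncoded symbols of segment $b+2$. The clean-up sends any uncoded symbols that remain. It then sends random combinations, first of the markers of segment $b$ and then of the bulk of segment $b+1$, until all users report decoding them.
\end{defn}

The starting condition for epoch $1$ is set up in finite expected time. Within epoch $b$ we write $T=bM$. A term $o(T)$ is one whose expected absolute value is $o(T)$ as $b\to\infty$, with $K$ and $M$ fixed. We often count the receptions or heard sets of positions that are chosen before their erasures are drawn. By the law of large numbers for bounded martingale differences, such a count equals the number of positions times the relevant probability, up to $o(T)$.

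\begin{clm}[Only Main Parts Matter]
\label{clm:pipe}
Suppose that each main part leaves $o(T)$ symbols unsent. Suppose also that it leaves each user short of $o(T)$ dimensions of the markers and, given the markers, $o(T)$ dimensions of the next bulk. Then the code has throughput $\tau$. If moreover $U_i$ stalls with probability at most $\alpha+o(1)$ in every $n$-slot window inside a main part, then $P_i(n)\leq\alpha$.
\end{clm}

\begin{proof}
A random combination is innovative with probability at least $1/2$ for a user that lacks something. So the clean-up lasts $o(T)$ slots, and the first $b$ epochs last $(1+o(1))Mb^2/2$ slots in probability. They deliver at least $\tau Mb^2/2$ packets to every user, which gives the throughput.

At most $\sqrt{2N/M}+1$ epochs begin in the first $N$ slots. The expected number of stalled windows that start in epoch $b$ is at most $\alpha T+n+o(T)$. Summing over these epochs gives $\alpha N+o(N)$.
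\end{proof}

\section{Optimal Exponents for a Fixed Set of Users}
\label{sec:fixed}

We begin with a simple code whose constant is allowed to depend on $K$. In this section $L=d=1$.

\subsection{Coding Scheme}

Let $\rho_i=q_i\prod_{j\neq i}p_j$, and choose $M$ so large that
\begin{equation}
\frac{1+K/\pl}{M}<\min\Big\{1-\tau,\ \min_i\tau\rho_i\Big\}.
\label{eqn:M_fixed}
\end{equation}
Every packet of segment $b$ is sent once uncoded. Afterwards, for each $i$, we choose as the markers of $U_i$ any $b$ packets that were missed by $U_i$ alone. By \eqref{eqn:M_fixed} there are enough of these with probability $1-o(1)$. Otherwise we take all of them.

In epoch $b$, the start of each frame releases the next marker of each user, in stream order. Let $S_t$ be the set of users that lack a released marker in slot $t$. If $S_t\neq\emptyset$, the source sends the sum of the earliest missing markers of these users, plus a mask for $S_t$. The other slots carry the uncoded packets of segment $b+2$ while they last, and then masks for the empty set.

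\subsection{Throughput and Smoothness of the Users}

\begin{thm}[No Trade-off for Fixed $K$]
\label{thm:fixed}
Let $L=d=1$ and $0<\tau\leq\min_i p_i$. There are a linear code with throughput $\tau$ and an integer $M$, which may depend on $K$, such that $P_i(n)\leq q_i^{\,n-M}$ for all $i$ and $n$.
\end{thm}

\begin{proof}
Take $\pl=\min_ip_i$. A user in $S_t$ knows the mask and the markers of all other users, and its own earliest missing marker is its required packet. So slot $t$ is an opportunity for it. A frame begins within the first $M$ slots of any window. A user that stalls is in $S_t$ from then on, and must lose all the remaining slots. This has probability at most $q_i^{n-M}$.

It remains to check the hypothesis of Claim~\ref{clm:pipe}. Each marker of $U_i$ takes a geometric number of slots with mean $1/p_i<M$. Hence $o(T)$ markers are left over, and at most $KT/(\pl M)+o(T)$ slots have $S_t\neq\emptyset$. By \eqref{eqn:M_fixed}, the other slots suffice for the uncoded packets.

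Every coded slot that $U_k$ receives gives it either a mask or one of its $T/M$ markers. Up to $o(T)$,
\begin{equation*}
Y(\cA)\geq\Big(p_k(1-\tau)-\frac1M\Big)T\geq\Big(\tau q_k-\frac1M\Big)T=X(\cA).
\end{equation*}
A nonempty decreasing family $\cD\neq\cA$ contains $\emptyset$ and omits the set of all other users. Passing from $\cA$ to $\cD$ therefore reduces $Y$ by at most $KT/(\pl M)$, and reduces $X$ by at least $(\tau\rho_k-1/M)T$, up to $o(T)$. By \eqref{eqn:M_fixed} we get $X(\cD)-Y(\cD)\leq o(T)$, and Claim~\ref{clm:mask} completes the proof.
\end{proof}

With equal channels, every user thus has throughput $p$ and steady-state exponent $\log(1/q)$. For this exponent, the incompatibility stated in \cite{jkw_journal} disappears once the source may send packets that no user requires yet. However, the constant $M$ in \eqref{eqn:M_fixed} is exponential in $K$. We next find the true cost of a large audience.

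\section{General Throughput-Smoothness Trade-offs}
\label{sec:general}

We return to general $L$ and $d$. The source will let $U_i$ wait for about $m_i$ slots, during which a fraction $\kappa$ of the slots serve it. After that it raises an alarm, and every slot serves it. Alarms must be rare, which suggests the following definition.

\begin{defn}[Admissible Priorities]
A vector $(m_1,\dots,m_K)\in[0,\infty]^K$ is admissible if
\begin{equation}
\sum_{i=1}^K q_i^{\,\kappa m_i}\leq1.
\label{eqn:kraft}
\end{equation}
Its stall profile is $\Phi_i(n)=q_i^{\,n-(1-\kappa)\min(n,m_i)}$.
\end{defn}

\subsection{Proposed Codes}

The code is pipelined. Its parameters are a frame length $M\geq C$ and alarm thresholds $a_i\in[0,\infty]$, which are chosen in \eqref{eqn:thresholds} below. The markers are sent with a low-rate version of the full-rank code of \cite{jkw_block}. Spending channel uses on a receiver only when it falls far behind is in the spirit of Sahai's fixed-delay codes \cite{sahai}.

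\emph{Markers.} Choose in advance one symbol from each of $b$ distinct packets of segment $b$. These markers are not sent uncoded. The $j$th marker in stream order is released at the start of frame $j$ of epoch $b$.

\emph{Schedule.} Number the slots of the main part $t=1,\dots,T$, and let $\tau'=\tau+1/M<1$. In slot $t$ we reserve $\lfloor L\tau't\rfloor-\lfloor L\tau'(t-1)\rfloor$ positions. A slot is \emph{open} if it has an unreserved position. If $L\tau'\leq L-1$ then all slots are open, and otherwise each slot has at most one unreserved position. In both cases, any $m$ consecutive slots include at least
\begin{equation}
(\kappa-L/M)\,m-1
\label{eqn:open}
\end{equation}
open slots.

\emph{Alarms.} In every frame, each user is assigned an independent, uniformly random \emph{wake-up slot}. If $w\leq t$ is a wake-up slot of $U_i$, we say that $U_i$ is \emph{behind on} $[w,t]$ if it received at most $1+(t-w)/M$ of the open slots in $[w,t-d]$. Let $\hat S_t$ be the set of users that are behind on some $[w,t]$. Slot $t$ is an \emph{alarm slot} if some $U_i$ is behind on some $[w,t]$ with $t-w\geq a_i$.

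\emph{Transmission.} Outside alarm slots, the reserved positions carry uncoded bulk symbols of segment $b+2$ while they last. All other positions are \emph{repair positions}. The first repair position of slot $t$ carries a combination of the released markers plus a mask for a set $S_t$. Any further repair positions carry masks for the empty set.

\emph{Choice of $S_t$.} The \emph{debt} of a user is the number of released markers, minus the dimension spanned by the marker combinations that it received while in $S_t$. The marker combination is chosen outside this span for every user with positive debt, under every outcome of the unreported slots. It must avoid at most $2^{d-1}K$ proper subspaces, which the field size allows, as in \cite{sundar}. When the debt of a user becomes positive, at the start of a frame, the user becomes \emph{active} at its wake-up slot in that frame. It stays active until the debt returns to zero. If the debt returns to zero before the wake-up slot, it does not become active. We let $S_t$ be the set of active users if $d=1$, and $S_t=\hat S_t$ if $d>1$.

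The random wake-ups ensure that $S_t$ is much sparser than a heard set, however large $K$ is. The sets $S_t$ do not depend on the coefficients of the masks.

\subsection{Analysis of Packet Decoding}

\begin{clm}[Active Users Are Behind]
\label{clm:active}
If $U_i$ became active in slot $w$ and is still active in slot $t$, then it is behind on $[w,t]$. Hence $S_t$ contains all active users, and $S_t\subseteq\hat S_t$.
\end{clm}

\begin{proof}
We use induction on $t$. Let $v>w-M$ be the slot in which the debt became positive. The user was in the sets $S_w,\dots,S_{t-1}$, so each received slot in $[w,t)$ with a repair position reduced its debt by one. Only $1+\lfloor(t-v)/M\rfloor$ markers were released in $[v,t]$. As the debt is still positive, there were at most $(t-v)/M\leq1+(t-w)/M$ such receptions. Every open slot has a repair position.
\end{proof}

By the Chernoff bound, $U_i$ receives at most $1+m/M$ out of $j$ specified slots with probability at most
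\begin{equation}
M^{1+m/M}(q_i+p_i/M)^j.
\label{eqn:chernoff}
\end{equation}
Let $\epsilon=C_1(\log M)/M$ for a large constant $C_1$. By \eqref{eqn:open} and \eqref{eqn:chernoff}, given that $w$ is a wake-up slot of $U_i$,
\begin{equation}
\Pr\big(U_i\text{ is behind on }[w,w+m]\big)\leq CM\big(e^{\epsilon}q_i^{\kappa}\big)^m.
\label{eqn:behind}
\end{equation}
For $M\geq C$ we have $e^\epsilon q_i^\kappa\leq\bar q^{\,\kappa/2}<1$. Each slot is a wake-up slot of $U_i$ with probability $1/M$, so
\begin{equation}
\Pr(i\in\hat S_t)\leq\frac1M\sum_{m\geq0}\min\big\{1,CM\bar q^{\,\kappa m/2}\big\}\leq\zeta,
\label{eqn:sparse}
\end{equation}
where $\zeta=C(\log M)/M$. These events are independent across users, since each depends only on the erasures and wake-ups of one user.

In the same way, a slot is an alarm slot with probability at most $C\sum_i(e^\epsilon q_i^\kappa)^{a_i}$. Given an admissible vector, we set
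\begin{equation}
a_i=(1+C_2\epsilon)\,m_i+C_2\log M.
\label{eqn:thresholds}
\end{equation}
For a large constant $C_2$ we have $(e^\epsilon q_i^\kappa)^{1+C_2\epsilon}\leq q_i^\kappa$, and \eqref{eqn:kraft} gives
\begin{equation}
\Pr(t\text{ is an alarm slot})\leq\frac1{2M}.
\label{eqn:alarm}
\end{equation}

By \eqref{eqn:behind}, the set $\hat S_t$ and the alarm indicator are determined by the last $j$ frames, except with probability exponentially small in $j$. Their correlations across slots thus decay exponentially. So the counts of slots below that are defined through them and the current erasures lie within $o(T)$ of their means.

\begin{clm}[Throughput]
\label{clm:thpt}
For $M\geq C$, the code satisfies the first hypothesis of Claim~\ref{clm:pipe}, and so has throughput $\tau$.
\end{clm}

\begin{proof}
By \eqref{eqn:alarm}, at least $L(\tau+1/(2M))T-o(T)$ reserved positions lie outside alarm slots, which suffices for the uncoded symbols. A user with debt $j\geq 3$ has been active for at least $(j-2)M$ slots. By Claim~\ref{clm:active} and \eqref{eqn:behind}, the final debts have bounded means.

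Once $U_k$ knows the markers, it obtains a mask from every repair position it received, except the first repair positions of slots with $k\in S_t$. The bulks of segments $b+1$ and $b+2$ each have $fT+o(T)$ symbols, where $f=L\tau-1/M$. Let $\cD$ be a nonempty decreasing family. Let $y$ be the probability that $\cD$ contains a random set which includes each $i\neq k$ independently with probability $p_i$. Then $X(\cD)=q_kfyT+o(T)$. By Claim~\ref{clm:mask}, it suffices to prove that
\begin{equation}
Y(\cD)\geq q_kfyT-o(T).
\label{eqn:hall}
\end{equation}

First take $\cD=\cA$. User $U_k$ receives at least $p_k(L-f)T-o(T)$ repair positions, and
\begin{equation*}
p_k(L-f)=q_kf+L(p_k-\tau)+1/M.
\end{equation*}
If $d=1$, each excepted position reduces its debt, so there are at most $T/M$ of them. If $d>1$, there are at most $\zeta T+o(T)$, and $\zeta\leq L(\pl-\tau)$ for $M\geq C$ by \eqref{eqn:standing}. In both cases
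\begin{equation}
Y(\cA)\geq q_kfT-o(T).
\label{eqn:total}
\end{equation}

For general $\cD$, let $J=\lfloor\pl/\zeta\rfloor$. By \eqref{eqn:sparse}, the union of $J$ independent copies of $\hat S_t\setminus\{k\}$ includes each $i$ independently with probability at most $p_i$. So the union lies in $\cD$ with probability at least $y$, and when it does, so does each copy. Therefore
\begin{equation}
\Pr\big(\hat S_t\setminus\{k\}\in\cD\big)\geq y^{1/J}.
\label{eqn:root}
\end{equation}
This is the step that removes the dependence on $K$.

Suppose that $y\geq1/2$. A slot contains at most one mask that is counted in $Y(\cA)$ but not in $Y(\cD)$, and it does so only if $\hat S_t\setminus\{k\}\notin\cD$. By \eqref{eqn:root} this has probability at most
\begin{equation*}
1-y^{1/J}\leq\frac{\log(1/y)}{J}\leq\frac{2(1-y)}{J}\leq q_kf(1-y)
\end{equation*}
for $M\geq C$. Subtracting from \eqref{eqn:total} gives \eqref{eqn:hall}.

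Suppose that $y<1/2$. Count only the unreserved positions of slots which $U_k$ receives, and in which $k\notin\hat S_t$ and $\hat S_t\setminus\{k\}\in\cD$. These three events are independent, so
\begin{equation*}
Y(\cD)\geq L(1-\tau')\,p_k(1-\zeta)\,y^{1/J}\,T-o(T).
\end{equation*}
For $J\geq2$ we have $y^{1/J}\geq\sqrt2\,y$. Also $L(1-\tau)p_k\geq L\tau q_k\geq q_kf$. Since $\sqrt2(1-\tau')(1-\zeta)\geq1-\tau$ for $M\geq C$, we again get \eqref{eqn:hall}.
\end{proof}

\begin{clm}[Stalls]
\label{clm:stall}
For $M\geq C$ and all $i$ and $n$,
\begin{equation}
P_i(n)\leq\Phi_i(n)\exp\Big(CM+\frac{Cn\log M}{M}\Big).
\label{eqn:upper}
\end{equation}
\end{clm}

\begin{proof}
The bound is trivial for $n\leq2M$. Otherwise, suppose that $U_i$ stalls in a window $(t,t+n]$ inside a main part. A frame begins in a slot $v\in(t,t+M]$. Its marker appears in no earlier transmission, so its packet is undelivered at time $t$. If the debt of $U_i$ reached zero in $[v,t+n]$, this packet would be delivered, because $U_i$ knows the bulk of the segment. Hence $U_i$ became active in some slot $w<t+2M$, and its debt stays positive through the end of slot $t+n$. Put $m=t+n-w>n-2M$.

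By Claim~\ref{clm:active}, every slot in $[w+a_i,w+m]$ is an alarm slot, and so has a repair position. Consider these slots together with the open slots in $[w,w+m]$. This set is determined by $w$. By \eqref{eqn:open} its size is at least $\phi(m)-Lm/M-C$, where
\begin{equation*}
\phi(m)=m-(1-\kappa)\min(m,a_i).
\end{equation*}
As in the proof of Claim~\ref{clm:active}, $U_i$ received at most $1+m/M$ of these slots. We apply \eqref{eqn:chernoff} and sum over $w$. The probability of a stall is at most
\begin{equation*}
\sum_{m>n-2M}Ce^{\epsilon m}q_i^{\phi(m)}\leq Ce^{\epsilon n}q_i^{\phi(n)-2M},
\end{equation*}
since the slopes of $\phi$ lie in $[\kappa,1]$. Finally, $\min(n,a_i)\leq\min(n,m_i)+C_2\epsilon n+C_2\log M$. Claim~\ref{clm:pipe} now gives \eqref{eqn:upper}.
\end{proof}

\subsection{Optimal Trade-offs of the $K$ Users}

We now show that no linear code does substantially better.

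\begin{thm}[Optimal Stall Probabilities]
\label{thm:main}
Consider the model of Section~\ref{sec:prelim}, with $\tau$ as in \eqref{eqn:standing}. There is a constant $C$, independent of $K$, such that the following hold for all $K\geq1$ and $n\geq2$.
\begin{enumerate}
\item[(a)] For every admissible vector, there is a linear code with throughput $\tau$ such that
\begin{equation*}
P_i(n)\leq e^{C\sqrt{n\log n}}\,\Phi_i(n)\quad\text{for all } i.
\end{equation*}
\item[(b)] For every linear code with throughput $\tau$, there is an admissible vector such that
\begin{equation*}
P_i(n)\geq n^{-C}\,\Phi_i(n)\quad\text{for all } i.
\end{equation*}
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) follows from Claims~\ref{clm:thpt} and~\ref{clm:stall} with $M=\lceil C\sqrt{n\log n}\rceil$.

For (b), if $\kappa=1$ we take all $m_i=\infty$ and use \eqref{eqn:extend}. So let $\kappa<1$. Write $P_i(n)=q_i^{\,n-\ell_i}$ with $0\leq\ell_i\leq n$. Choose $\Delta=C\log n$ such that $\bar q^{\,\Delta-2}\leq1/(2n+2)$. For an integer $0\leq m\leq n$, let
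\begin{equation*}
\cI_m=\{i:\ \ell_i\leq(1-\kappa)m-\Delta\}.
\end{equation*}
Put $j=\lceil\kappa m\rceil$ and $\mu=\sum_{i\in\cI_m}q_i^{\,j+1}$. By \eqref{eqn:extend},
\begin{equation}
\sum_{i\in\cI_m}P_i(m)\leq\sum_{i\in\cI_m}q_i^{\,\kappa m+\Delta}\leq\frac{\mu}{2(n+1)}.
\label{eqn:conv_up}
\end{equation}

We next bound the same sum from below. Let $F_t$ be the event that $(t,t+m]$ has at most $j$ non-fresh slots. By Claim~\ref{clm:fresh} and Markov's inequality, the long-run average of $\Pr(F_t)$ is at least $1-\kappa m/(j+1)\geq1/(n+1)$.

Whether a slot is an opportunity is decided before its erasures are drawn. So from slot $t+1$ on, we may read the outcomes of each user at its successive opportunities from an i.i.d.\ sequence of its own, with the sequences independent. Let $G_t$ be the number of users in $\cI_m$ whose sequence begins with $j+1$ erasures. It has mean $\mu$ and variance at most $\mu$.

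Such a user needs at least $j+2$ opportunities to get its required packet. By Claim~\ref{clm:fresh}, at least $j+1$ of them are not fresh. On $F_t$, therefore, all $G_t$ of these users stall in $(t,t+m]$. However $F_t$ depends on the erasures,
\begin{equation*}
\E[G_t\mathbf{1}_{F_t}]\geq\mu\Pr(F_t)-\E|G_t-\mu|\geq\mu\Pr(F_t)-\sqrt\mu.
\end{equation*}
Averaging over $t$ gives $\sum_{i\in\cI_m}P_i(m)\geq\mu/(n+1)-\sqrt\mu$. With \eqref{eqn:conv_up} this gives $\mu\leq4(n+1)^2$, and so
\begin{equation}
\sum_{i\in\cI_m}q_i^{\,\kappa m}\leq Cn^2.
\label{eqn:level}
\end{equation}

Let $m_i'$ be the least $m\leq n$ with $i\in\cI_m$, or $\infty$ if there is none. Summing \eqref{eqn:level} over $m$ gives $\sum_iq_i^{\kappa m_i'}\leq Cn^3$. So the vector $m_i=m_i'+C\log n$ is admissible for a large enough $C$. By the minimality of $m_i'$,
\begin{equation*}
\ell_i\geq(1-\kappa)\big(\min(n,m_i')-1\big)-\Delta.
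\end{equation*}
Thus $\ell_i\geq(1-\kappa)\min(n,m_i)-C\log n$, which is (b).
\end{proof}

Inequality \eqref{eqn:kraft} therefore describes all the ways of sharing priority among the users. The choice $m_i=\infty$ costs nothing in \eqref{eqn:kraft}, and still gives $U_i$ the exponent $\kappa\log(1/q_i)$.

\begin{cor}[Equal Channels]
\label{cor:equal}
Let $p_i=p=1-q$ for all $i$, let $\Lambda=\log(1/q)$, and let $\tau$ satisfy \eqref{eqn:standing} with $\pl=p$. Over linear codes with throughput $\tau$, and uniformly in $K$,
\begin{equation*}
\inf\max_iP_i(n)=\min\big\{q^{\kappa n},\,K^{\frac{1-\kappa}{\kappa}}q^n\big\}\,e^{O(\sqrt{n\log n})}.
\end{equation*}
Moreover, call $\lambda$ a uniform exponent if there is a constant $A$ such that, for every $K$, one such code has $P_i(n)\leq Ae^{-\lambda n}$ for all $i$ and $n$. The supremum of the uniform exponents is
\begin{equation*}
\kappa\Lambda=\min\{1,L(1-\tau)\}\log(1/q).
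\end{equation*}
\end{cor}

\begin{proof}
By \eqref{eqn:kraft}, some $m_i$ is at least $(\log K)/(\kappa\Lambda)$, and giving this value to all users is admissible. This proves the first statement. Taking $K$ large for each $n$ shows that no uniform exponent exceeds $\kappa\Lambda$. Every smaller value is reached by \eqref{eqn:upper}, with all $m_i=\infty$ and a large fixed $M$.
\end{proof}

The case $L=1$ is \eqref{eqn:headline}. The single-user exponent $\Lambda$ can be approached uniformly in $K$ if and only if $L\geq1/(1-\tau)$. For example, when $p\leq1/2$, splitting each packet in two is enough even at capacity, given instantaneous feedback.

\section{Trade-offs with Limited Adaptation}
\label{sec:control}

A mask depends on the feedback of very many users, and takes many bits to describe. We now find what can be achieved without this. In this section $p_i=\pl=p$ for all $i$, and
\begin{equation*}
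\kappa_0=\min\{1,\,L(1-\tau/p)\}.
\end{equation*}

\begin{defn}[Control Rate]
A code has control rate $h$ if the source picks an $h$-bit string in each slot, and the coefficients of a slot are determined by the seed and the strings picked so far.
\end{defn}

Any code whose coefficients are specified by an $h$-bit header has control rate $h$. We first treat a window in which the source does not adapt at all. The \emph{redundancy} of a user in a window is the number of combinations it receives, minus the increase in the dimension of its knowledge.

\begin{clm}[Stalls without Feedback]
\label{clm:nofb}
Fix the knowledge of a user and the combinations sent in a window. If its redundancy in the window is $R$, then it stalls with probability at least $q^{(1+\E R)/p}$.
\end{clm}

\begin{proof}
Consider a copy of the user that has the same erasures, but also loses each of its own opportunities. Let $O$ be the number of these opportunities. The user stalls exactly when it loses all $O$ of these slots. The evolution of the copy does not use their outcomes, so a stall has probability $\E q^{O}\geq q^{\E O}$.

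The user receives $p\,\E O$ of these slots on average, and it always knows at least as much as the copy. After the first such reception it knows the required packet. Each later opportunity of the copy contains a nonzero combination which is the sum of a symbol of that packet and something known to the copy. The user already knows this combination. Hence $p\,\E O\leq1+\E R$.
\end{proof}

\begin{thm}[Optimal Exponent with Limited Control]
\label{thm:control}
Let the channels be equal, and let $\tau$ satisfy \eqref{eqn:standing}. Let $K=\lceil e^{\beta n}\rceil$ with $\beta>0$ fixed, and let $2\leq h\leq e^{o(n)}$. Over linear codes with throughput $\tau$ and control rate $h$, the quantity $-\frac1n\log\inf\max_iP_i(n)$ converges as $n\to\infty$ to
\begin{equation}
\Lambda-(1-\kappa_0)\min\{\Lambda,\,\beta/\kappa_0\},
\label{eqn:limited}
\end{equation}
which is read as $0$ when $\tau=p$.
\end{thm}

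\begin{proof}
\emph{Converse.} By \eqref{eqn:extend} we may assume $\kappa_0<1$. Fix $0<x<\min\{1,\beta/(\kappa_0\Lambda)\}$, and put $m=\lceil xn\rceil$. Then $\mu=Kq^{\kappa_0m+3/p}$ grows exponentially in $n$.

Condition on the seed and on the history up to slot $t$. At most $2^{hm}$ sequences of combinations can be sent in $(t,t+m]$. For each fixed sequence $\mathbf z$, let $G(\mathbf z)$ be the number of users that would stall, and let $R(\mathbf z)$ be their total redundancy, summed over all $K$ users. Both are sums of $K$ independent terms. Call $\mathbf z$ \emph{efficient} if $\E R(\mathbf z)\leq K(p\kappa_0m+2)$. By Claim~\ref{clm:nofb} and convexity, an efficient sequence has $\E G(\mathbf z)\geq\mu$.

By the Hoeffding and Chernoff bounds, except with probability
\begin{equation*}
2^{hm}\big(e^{-2K/(Lm)^2}+e^{-\mu/8}\big)=o(1/n),
\end{equation*}
every $\mathbf z$ has $R(\mathbf z)\geq\E R(\mathbf z)-K$, and every efficient $\mathbf z$ has $G(\mathbf z)\geq\mu/2$.

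Since the throughput is $\tau$, the actual total redundancy in a window has long-run mean at most $KL(p-\tau)m=Kp\kappa_0m$. By Markov's inequality, it is at most $K(p\kappa_0m+1)$ with long-run average probability at least $1/(m+1)$. When this happens outside the exceptional event, the sequence actually sent is efficient. So $\max_iP_i(m)\geq\mu/(4K(m+1))$ for large $n$. By \eqref{eqn:extend},
\begin{equation*}
\max_iP_i(n)\geq q^{\,n-(1-\kappa_0)m}e^{-o(n)}.
\end{equation*}
Letting $x$ tend to its upper limit gives \eqref{eqn:limited}.

\emph{Achievability.} If $\tau=p$, we send random combinations of each segment until all users decode it. This has throughput $p$ and needs one control bit.

If $\tau<p$, we modify the code of Section~\ref{sec:general}. We drop the uncoded transmissions and the masks, let $S_t$ contain all users, and set $\tau'=\tau/p+1/M$. Then \eqref{eqn:open} holds with $\kappa_0$ in place of $\kappa$. Outside alarm slots, the reserved positions carry uniformly random combinations of the bulk of segment $b+1$.

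A uniformly random marker combination is drawn from the seed for every slot, and is sent if the slot has a repair position. Before it is drawn, fix for each user a hyperplane in the span of the released markers. If the debt is positive, choose it to contain the marker combinations received so far. In the definition of being behind, count a slot as received only if the combination also avoids this hyperplane. For each user, these outcomes are i.i.d.\ with failure probability $q'=q+p/|\F|$, and $q'\to q$ because $|\F|\geq K$.

The bounds on the alarms, the final debts and the stalls treat one user at a time. They therefore hold with $q'$ and $\kappa_0$, for $m_i=(\log K)/(\kappa_0\log(1/q'))$. By \eqref{eqn:alarm}, each user receives at least $L(\tau+p/(2M))T-o(T)$ bulk combinations, so the throughput is $\tau$. With $M$ of order $\sqrt{n\log n}$, the bound \eqref{eqn:upper} gives the exponent \eqref{eqn:limited}. The control string only has to say whether the slot is ordinary, an alarm slot, or in one of the two clean-up stages.
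\end{proof}

Without the limit on $h$, Corollary~\ref{cor:equal} gives \eqref{eqn:limited} with $\kappa$ in place of $\kappa_0$. For whole packets and a very large audience, the exponent of \cite{jkw_journal}, the optimum with limited control, and the optimum over all linear codes are respectively
\begin{equation*}
D(\tau\|p)<(1-\tau/p)\Lambda<(1-\tau)\Lambda \qquad (0<\tau<p).
\end{equation*}
The first inequality holds because $D(\cdot\|p)$ is strictly convex. The middle line also appears in \cite{jkw_journal}, as the limit of single-user codes with rare feedback. Only the last exponent stays positive at capacity.

\section{Concluding Remarks}
\label{sec:conclu}

We found the stall probabilities that linear codes can give to any number of users at a common throughput, up to subexponential factors. They are governed by the fraction $\kappa$ of slots that need not be fresh, and by the inequality \eqref{eqn:kraft}, which limits how many users the source can rescue early. The optimal codes repair future packets in the same symbols that unblock current ones.

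These results concern long stalls. They do not give the optimal smoothness index, which is the case $n=1$. The codes also use a stored stream and ever longer segments, and we make no claim about their playback delay. It would be useful to find how much look-ahead and control are needed to move from $(1-\tau/p)\Lambda$ to $(1-\tau)\Lambda$, and to treat users that are served at different throughputs.

\end{document}
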